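# A Short Proof of the Effective Resistance Bound on Oversquashing in GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oversquashing is the failure of a message passing graph neural network (GNN) to carry information between poorly connected nodes. The main theorem of Black, Wan, Nayyeri, and Wang (2023) bounds the Jacobian between the features of two nodes in terms of their effective resistance. Its proof matches a sum over walks with an infinite series for the resistance. In this paper, we prove the same theorem, with the same constants, using neither walks nor series. We bound the network by the chain rule, and we bound the resistance by substituting the voltage equation into itself once. The two estimates are independent of each other. They also show that, at every positive depth, the theorem follows from a stronger bound that does not depend on the graph.

## 1 Introduction

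A message passing GNN repeatedly updates each node using the features of its neighbors. Information that has to cross a bottleneck may have little effect on the result, a problem that Alon and Yahav (2021) named *oversquashing*. Following Topping et al. (2022), the influence of a node $v$ on a node $u$ is commonly measured by the Jacobian of the output at $u$ with respect to the input at $v$.

Black et al. (2023, Theorem 3.3) bound this Jacobian by an expression that decreases with the *effective resistance* between $u$ and $v$. This result motivates their rewiring algorithm. Their bound is the product of a factor that depends on the network and a factor that depends on the graph.

In this paper, we observe that for a GNN with at least one layer, the network factor alone bounds the Jacobian and the graph factor is at least $1$. Both facts have short proofs, and together they give the theorem.

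**Contributions.**

- In Section 3.1, we derive the theorem, for all pairs of nodes and all depths, from two elementary lemmas.
- In Section 3.2, we compare this argument with the original one and explain what it implies about the strength of the bound.

Appendix A contains the complete proof. It relies only on the standard facts in Section 2.

**More on related work.** The closest work is the proof of Black et al. (2023), which is the simplest earlier proof we know. Ribeiro et al. (2026) extend the theorem to sheaves and to bipartite graphs, again using sums over walks and series for the resistance. Di Giovanni et al. (2023) relate a different Jacobian quantity to commute time. Mishayev et al. (2025) give a task whose difficulty is not predicted by effective resistance.

The techniques behind our two lemmas are known. Multiplying the norms of layerwise Jacobians is standard in the study of vanishing gradients (Pascanu et al., 2013), including for GNNs (Di Giovanni et al., 2023; Arroyo et al., 2025). Our resistance estimate is a variant of the spectral bounds of Lovász (1993) and von Luxburg et al. (2011, Proposition 5). The idea of separating the first two terms before applying the spectral gap comes from the latter paper. Our contribution is the observation that these two estimates suffice, which we have not seen elsewhere.

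## 2 Background

We use the setting and notation of Black et al. (2023). See Chung (1997) for the spectral facts below.

### 2.1 Matrices and Spectra of Graphs

Throughout, $G=(V,E)$ is a connected, undirected, unweighted simple graph on $n$ vertices. (Appendix B allows self-loops.) We write $A$ for its ***adjacency matrix***, $D$ for the diagonal matrix of degrees $d_v$, and $L=D-A$ for its ***Laplacian***. The kernel of $L$ consists of the constant vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ denotes the Frobenius norm.

The ***normalized adjacency matrix*** $\hat A=D^{-1/2}AD^{-1/2}$ is symmetric, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$. Its top eigenvector $z_1$ is proportional to $(\sqrt{d_v})_{v\in V}$. If $G$ is not bipartite, then $\mu_n>-1$, and we may choose $\mu$ with $\max\{|\mu_2|,|\mu_n|\}\le\mu<1$. The spectral theorem gives

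$$
\|\hat A\|=1,\qquad\text{and}\qquad \|\hat A^ky\|\le\mu^k\|y\|\quad\text{for all } y\perp z_1,\ k\ge1. \tag{1}
$$

The ***effective resistance*** is $R_{u,v}=(1_u-1_v)^TL^+(1_u-1_v)$, where $1_u$ denotes an indicator vector and $L^+$ the pseudoinverse. The solutions of the voltage equation $Lp=1_u-1_v$ are the vector $L^+(1_u-1_v)$ and its shifts by constants. Hence every solution satisfies $R_{u,v}=p_u-p_v$.

### 2.2 Graph Neural Networks

A ***GNN*** starts from input features $h_i^{(0)}=x_i$ and computes

$$
h_i^{(l+1)}=\phi_l\Big(h_i^{(l)},\ \sum_{j\in V}\hat A_{ij}\,\psi_l\big(h_j^{(l)}\big)\Big).
$$

We assume throughout that, in every layer, the Jacobians of the update and message functions satisfy

$$
\|\nabla\phi_l\|\le\alpha,\qquad \max\{\|\nabla\psi_l\|,1\}\le\beta. \tag{2}
$$

## 3 Effective Resistance and Oversquashing

### 3.1 Bounding the Jacobian

We begin with a bound in which the graph does not appear. It holds because multiplication by $\hat A$ cannot enlarge a perturbation of the features.

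**Lemma 3.1.** *For all $u,v\in V$ and all $r\ge0$,*

$$
\left\|\frac{\partial h_u^{(r)}}{\partial x_v}\right\|\le(\sqrt2\,\alpha\beta)^r.
$$

We next state the main theorem.

**Theorem 3.2** (Theorem 3.3 of Black et al., 2023). *Suppose that $G$ is not bipartite, that (2) holds, and that $\max\{|\mu_2|,|\mu_n|\}\le\mu<1$. Given $u,v\in V$, write $d_{\min}=\min\{d_u,d_v\}$ and $d_{\max}=\max\{d_u,d_v\}$. For every integer $r\ge0$,*

$$
\left\|\frac{\partial h_u^{(r)}}{\partial x_v}\right\|\le(2\alpha\beta)^r\,
\underbrace{\frac{d_{\max}}2\left(\frac2{d_{\min}}\Big(r+1+\frac{\mu^{r+1}}{1-\mu}\Big)-R_{u,v}\right)}_{F_r}.
$$

The condition $\mu<1$ is implicit in the original statement, as $F_r$ is undefined for $\mu=1$ and negative for $\mu>1$.

*Sketch of proof of Theorem 3.2.* For $r\ge1$, Lemma 3.1 reduces the theorem to the inequality $F_r\ge1$. Since $F_r$ increases with $r$, it is enough to consider $r=1$. The following lemma is a rearrangement of the inequality $F_1\ge d_{\max}/d_{\min}$.

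**Lemma 3.3.** *With $G$, $\mu$, and $d_{\min}$ as in Theorem 3.2,*

$$
R_{u,v}\le\frac2{d_{\min}}\Big(1+\frac{\mu^2}{1-\mu}\Big).
$$

For $r=0$, the Jacobian is either zero or the identity, and the bound is checked directly. Appendix A proves both lemmas and the theorem in full. ∎

### 3.2 Comparisons

**Comparison with the Original Proof.** Black et al. use four lemmas:

1. a formula for $R_{u,v}$ in terms of the normalized Laplacian, proved using minimum-norm flows;
2. an inductive bound on each Jacobian by the walk sum $\sum_{l\le r}(\hat A^l)_{uv}$;
3. a power series for the pseudoinverse of the normalized Laplacian;
4. a resulting series for $R_{u,v}$ in the entries of the powers of $\hat A$.

They then locate the walk sum inside the last series, split the remaining terms at depth $r$, and bound the head and the tail separately.

Our proof removes the need to connect the Jacobian to the resistance. Item 1 becomes a change of variables, and item 2 becomes one norm inequality per layer. Items 3 and 4 and the splitting argument are replaced by a three-term identity that does not involve $r$.

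**Comparison with the Graph-Independent Bound.** For $r\ge1$, our proof establishes the chain

$$
\left\|\frac{\partial h_u^{(r)}}{\partial x_v}\right\|\le(\sqrt2\,\alpha\beta)^r\le(2\alpha\beta)^r\le(2\alpha\beta)^rF_r .
$$

Thus Lemma 3.1 improves on Theorem 3.2 by a factor of at least $2^{r/2}$, for every graph and pair of nodes covered by the theorem. A large resistance cannot make $F_r$ small, because it forces the term $\mu^{r+1}/(1-\mu)$ to be large as well.

## 4 Concluding Remarks

We have proved the effective resistance bound of Black et al. from two separate estimates, one for the network and one for the graph. The proof also shows that this particular bound never improves on a Lipschitz estimate that ignores the topology.

**Limitations and future work.** We bypass the walk-sum lemma of Black et al. and do not reprove it. That lemma can be sharper than Lemma 3.1 for distant nodes. Our argument does not show that resistance is unrelated to oversquashing, and it has no bearing on their edge-addition formula or their experiments. It would be interesting to determine the best bound on the Jacobian in terms of resistance and depth.

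## A Proofs

### A.1 Proof of Lemma 3.1

Move the input $x_v$ in the direction of a unit vector $\xi$. Let $\Delta_l$ and $M_l$ be the matrices whose $i$th rows are the resulting directional derivatives of $h_i^{(l)}$ and $\psi_l(h_i^{(l)})$, respectively. Then $\|\Delta_0\|_F=1$.

The chain rule, applied to each row, gives

$$
\|M_l\|_F\le\beta\|\Delta_l\|_F,\qquad
\|\Delta_{l+1}\|_F^2\le\alpha^2\big(\|\Delta_l\|_F^2+\|\hat AM_l\|_F^2\big).
$$

As $\|\hat A\|=1$ and $\beta\ge1$, it follows that $\|\Delta_{l+1}\|_F\le\sqrt2\,\alpha\beta\,\|\Delta_l\|_F$. Therefore row $u$ of $\Delta_r$, which is $(\partial h_u^{(r)}/\partial x_v)\,\xi$, has norm at most $(\sqrt2\,\alpha\beta)^r$. ∎

### A.2 Proof of Lemma 3.3

We may assume $u\ne v$, since $R_{u,u}=0$. Take a solution of $(D-A)p=1_u-1_v$, shifted by a constant so that $\sum_i d_ip_i=0$. Set $y=D^{1/2}p$ and $w=D^{-1/2}(1_u-1_v)$. Then

$$
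y\perp z_1,\qquad y=w+\hat Ay,\qquad R_{u,v}=w^Ty.
$$

By (1), $\|y\|\le\|w\|+\mu\|y\|$, so $\|y\|\le\|w\|/(1-\mu)$. Substituting the equation for $y$ into itself gives

$$
R_{u,v}=\|w\|^2+w^T\hat Aw+w^T\hat A^2y. \tag{3}
$$

Since $A$ has zero diagonal, the middle term equals $-2A_{uv}/(d_ud_v)\le0$. By Cauchy–Schwarz and (1), the last term is at most $\mu^2\|w\|\|y\|\le\mu^2\|w\|^2/(1-\mu)$. The lemma follows, as $\|w\|^2=1/d_u+1/d_v\le2/d_{\min}$. ∎

### A.3 Proof of Theorem 3.2

Let $c_r=r+\mu^{r+1}/(1-\mu)$, and note that $c_{r+1}-c_r=1-\mu^{r+1}>0$. Lemma 3.3 says that $R_{u,v}\le2c_1/d_{\min}$, so

$$
F_r\ge\frac{d_{\max}}{d_{\min}}\,(1+c_r-c_1). \tag{4}
$$

If $r\ge1$, then (4) gives $F_r\ge1$, and the theorem follows from Lemma 3.1.

If $r=0$ and $u\ne v$, the Jacobian is zero, and (4) gives $F_0\ge\mu\ge0$. If $r=0$ and $u=v$, the Jacobian is the identity, and $F_0=1+c_0\ge1$. ∎

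## B Graphs with Self-Loops

This appendix is not needed for the proof above. Since many GNNs add self-loops, we check that Theorem 3.2 still holds when $A_{ii}\in\{0,1\}$ and $d_i=\sum_jA_{ij}$.

Lemma 3.1 and its proof are unchanged. This settles the case $u=v$, where $F_r=1+c_r\ge1$. Now let $u\ne v$. For $r=0$, we have $R_{u,v}=w^Ty\le\|w\|^2/(1-\mu)$, which gives $F_0\ge0$ as required.

Suppose $r\ge1$. By connectivity, a vertex with a loop has degree at least $2$, so $\hat A_{ii}\le1/2$ for all $i$. The middle term of (3) is therefore at most $\|w\|^2/2$, and the same calculation gives $F_r\ge1/2$. It remains to bound the Jacobian by $\tfrac12(2\alpha\beta)^r$. For $r\ge2$, this follows from Lemma 3.1. For $r=1$, the chain rule gives $\|\partial h_u^{(1)}/\partial x_v\|\le\alpha\beta\hat A_{uv}\le\alpha\beta$. ∎
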